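\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Drep}{D_{\rm rep}}

\begin{document}

\title{Excursion Probabilities of Locally Isotropic Gaussian Fields on Manifolds via the Laplace Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered, unit-variance, locally isotropic Gaussian field on a Riemannian manifold, and let $D$ be a compact submanifold of positive dimension. We give a short proof of Cheng's Pickands-type approximation to $\P\{\sup_{p\in D}X(p)\ge u\}$ as $u\to\infty$. The Laplace transform of the supremum is estimated by comparison with a fractional Brownian field on finitely many fixed charts, and is then inverted by monotonicity. Neither the Euclidean Pickands theorem nor its conditioning lemma and double sum estimate are used. We assume that the points of $D$ perfectly correlated with another point of $D$ form a null set; this condition, absent from the original statement, is shown to be necessary. For smooth isotropic fields, we also shorten Cheng's deduction of the expected Euler characteristic from the Adler--Taylor formula.
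\end{abstract}

\section{Introduction}
Consider a centered Gaussian field $X=\{X(p),p\in M\}$ on a Riemannian manifold whose covariance behaves like $1-c\,d_M^\alpha(p,q)$ near the diagonal. The main theorem of Cheng \cite[Theorem 3.4 and Corollary 3.5]{Cheng} says that its excursion probability $\P\{\sup_D X\ge u\}$ over a compact $k$-dimensional submanifold $D$ is asymptotic to
\[
\Vol(D)\,c^{k/\alpha}H_{\alpha,k}\,u^{2k/\alpha}\Psi(u),
\]
where $H_{\alpha,k}$ is Pickands' constant and $\Psi$ is the standard normal tail. This extends the theorem of Pickands \cite{Pickands} for intervals and that of Cheng and Xiao \cite{CX} for spheres.

The proof in \cite{Cheng} passes to charts and quotes the Euclidean theorem of Chan and Lai \cite{CL}, which contains most of the probabilistic work. The later extension by Qiao \cite{Qiao} also quotes a Euclidean theorem. The standard route to such theorems is the double sum method \cite{Piterbarg}, of which D\k{e}bicki, Hashorva and Rolski \cite[Section 2]{DHR} have recently given a concise account. One cuts the domain into a growing number of blocks of side proportional to $u^{-2/\alpha}$, proves a conditional functional limit theorem on a block, justifies integrating that limit, and bounds joint excursions on nearby blocks uniformly. Alternatives include Berman's sojourn method \cite{Berman} and the direct proof of Albin and Choi \cite{AC} for stationary processes on an interval.

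Here we first study $e^{-\lambda^2/2}\,\E\exp(\lambda\sup_DX)$ as $\lambda\to\infty$. This is the Wills functional of $\lambda X$, in the Gaussian form introduced by Vitale \cite{Vitale}, and it increases with the variances of the increments. On a whole chart it is therefore trapped between two of the expectations that \emph{define} Pickands' constant. The excursion probability is then recovered from the fact that $\P\{\sup_DX>u\}/\Psi(u)$ is nondecreasing. The decomposition of $D$ does not depend on the level, no weak convergence or tightness is needed, and joint excursions on nearby sets are never estimated.

Both monotonicity properties are known. The first is due to Mourtada \cite{Mourtada} in the language of the Wills functional, and appears in extreme value theory in \cite[Theorem 3.1]{DH} and \cite{CS}. The second is an integrated form of a property of the density of a Gaussian maximum, for which see Ylvisaker \cite{Ylvisaker} and Chernozhukov, Chetverikov and Kato \cite[Lemmas 5 and 6]{CCK}. The link between Pickands' constant and the Wills functional is noted in \cite{DH,DHR}. Our contribution is to combine these facts into a proof of the tail asymptotics, which we have not seen done elsewhere. We prove both properties below. The only Gaussian tools taken for granted in Section \ref{Sec:local} are integration by parts, the existence of continuous versions, and the finiteness of the expectations defining Pickands' constant.

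The statement in \cite{Cheng} needs one correction. Its proof uses, at the Borell--TIS step, that distant points are not perfectly correlated, and the formula can fail otherwise. Theorem \ref{Thm:main} and Proposition \ref{Prop:necessary} show that the formula holds exactly when the points having a perfectly correlated partner form a null set. Thus we prove it in every case in which it is true.

Section \ref{Sec:smooth} fixes notation and briefly treats the smooth case considered in \cite{Cheng}. There, like \cite{Cheng}, we rely on the Adler--Taylor formula, and only the geometric computation is simplified. The main proof does not depend on it.

\section{Smooth Isotropic Gaussian Fields on Manifolds}\label{Sec:smooth}
\subsection{Preliminaries}
Throughout, $(M,g)$ is a smooth $N$-dimensional Riemannian manifold with geodesic distance $d_M$, and $X$ is a centered, unit-variance Gaussian field on $M$ with covariance $C$. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the Lebesgue measure of $A$, $\phi$ for the standard normal density, and $\Psi(u)=\int_u^\infty\phi(x)\,dx$.

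\subsection{The Expected Euler Characteristic}
Suppose that $C(p,q)=\rho(d_M^2(p,q))$ for a real function $\rho$. The regularity conditions of \cite{Cheng} are as follows, with subscripts denoting derivatives in local coordinates.
\begin{itemize}
\item[(H1)] The paths are almost surely $C^2$, and $\E(X_{ij}(p)-X_{ij}(q))^2\le K|\log d_M(p,q)|^{-1-\eta}$ for some $K,\eta>0$ and all $p,q,i,j$.
\item[(H2)] At each point, the derivatives $X_i$ and $X_{jl}$, $j\le l$, have a non-degenerate joint law.
\end{itemize}
Let $D\subset M$ be compact, regular stratified and locally convex in the sense of \cite{AT}, and put $\beta_j(u)=(2\pi)^{-j/2}(-d/du)^j\Psi(u)$. Under (H1) and (H2), Theorem 12.4.2 of \cite{AT} gives
\begin{equation}\label{Eq:AT}
\E\,\chi(\{p\in D:X(p)\ge u\})=\sum_{j=0}^{\dim D}\mathcal L_j^X(D)\beta_j(u).
\end{equation}
Here $\chi$ is the Euler characteristic, and the $\mathcal L_j^X$ are the Lipschitz--Killing curvatures for the metric $g^X(v,w)=\E\{(vX)(wX)\}$. Let $\mathcal L_j$ denote those for $g$.

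\begin{theorem}[{\cite[Theorem 2.1]{Cheng}}]
Under the assumptions of this subsection,
\[
\E\,\chi(\{p\in D:X(p)\ge u\})=\sum_{j=0}^{\dim D}(-2\rho'(0))^{j/2}\mathcal L_j(D)\beta_j(u).
\]
\end{theorem}
\begin{proof}
Let $\gamma$ be the geodesic from $p$ with unit initial velocity $v$, so that $d_M(p,\gamma(t))=t$ for small $t>0$. The quotients $(X(\gamma(t))-X(p))/t$ converge to $vX$ almost surely and, being jointly Gaussian, in $L^2$. Hence
\[
g^X(v,v)=\lim_{t\downarrow0}\frac{2-2\rho(t^2)}{t^2}=-2\rho'(0).
\]
By polarization, $g^X=-2\rho'(0)g$. Multiplying all lengths by $a$ multiplies $\mathcal L_j$ by $a^j$, so the claim follows from \eqref{Eq:AT}.
\end{proof}

This limit replaces the first variation of energy used in \cite{Cheng}.

\section{Locally Isotropic Gaussian Fields on Manifolds}\label{Sec:local}
We now drop smoothness and isotropy. We assume instead that, for some $c>0$ and $\alpha\in(0,2]$,
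\begin{equation}\label{Eq:local}
C(p,q)=1-c\,d_M^\alpha(p,q)(1+o(1))\qquad\text{as } d_M(p,q)\to0,
\end{equation}
the limit being taken over pairs $(p,q)$. By Kolmogorov's criterion $X$ has a continuous version, which we use.

Fix a smooth embedded submanifold $S\subset M$ of dimension $k$, where $1\le k\le N$; boundary and corners are allowed. Let $\Vol$ be its induced volume measure, and let $D$ be any nonempty compact subset of $S$. The setting of \cite{Cheng} is $D=S$.

For a centered Gaussian field $Y$ with continuous paths on a compact metric space $A$, define the Wills functional
\[
W(Y;A)=\E\sup_{t\in A}\exp\Big(Y(t)-\tfrac12\Var Y(t)\Big).
\]
By monotone convergence, it is the supremum of its values on finite subsets of $A$. To handle unions we shall use the inequalities
\begin{equation}\label{Eq:max}
\sum_j a_j-\sum_{i<j}\sqrt{a_ia_j}\ \le\ \max_j a_j\ \le\ \sum_j a_j,\qquad a_1,\dots,a_m\ge0.
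\end{equation}
The first holds because $a_i\le\sqrt{a_ia_j}$ when $a_j$ is the largest term.

Our first lemma reduces the excursion probability to $W$.

\begin{lemma}\label{Lem:Tauber}
Let $\kappa>0$, and suppose that $\ell=\limsup_{\lambda\to\infty}\lambda^{-\kappa}W(\lambda X;D)$ is finite. Then
\[
\limsup_{u\to\infty}\frac{\P\{\sup_DX\ge u\}}{u^\kappa\Psi(u)}\le\ell .
\]
If $\lambda^{-\kappa}W(\lambda X;D)\to\ell$, then this ratio also converges to $\ell$.
\end{lemma}
\begin{proof}
We first show that $Q(u)=\P\{\sup_DX>u\}/\Psi(u)$ is nondecreasing. Let $Y_1,\dots,Y_n$ be finitely many values of $X$, with repetitions removed, so that their correlations satisfy $r_{ij}<1$ for $i\ne j$. The variable
\[
R_i=\max_{j\ne i}\frac{Y_j-r_{ij}Y_i}{1-r_{ij}}\qquad(\max\emptyset=-\infty)
\]
is independent of $Y_i$, and $Y_i$ is the strict maximum exactly when $Y_i>R_i$. Ties have probability zero, so
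\[
\frac{\P\{\max_iY_i>u\}}{\Psi(u)}=\sum_i\frac{\P\{Y_i>\max(u,R_i)\}}{\Psi(u)}
=\sum_i\E\min\Big(1,\frac{\Psi(R_i)}{\Psi(u)}\Big).
\]
This is nondecreasing in $u$. Exhausting a countable dense subset of $D$ proves the same for $Q$. In particular $\P\{\sup_DX\ge u\}=Q(u-)\Psi(u)\le\P\{\sup_DX>u\}$, so these two probabilities agree.

Let $\xi$ be standard normal and $\eta$ an independent exponential variable of mean one. For $\lambda>0$, the density of $\lambda+\xi-\eta/\lambda$ at $v$ is
\[
\int_v^\infty\phi(x-\lambda)\,\lambda e^{-\lambda(x-v)}\,dx=\lambda e^{\lambda v-\lambda^2/2}\Psi(v).
\]
Consequently
\begin{equation}\label{Eq:average}
W(\lambda X;D)=\int_\R\lambda e^{\lambda v-\lambda^2/2}\,\P\Big\{\sup_DX>v\Big\}\,dv=\E\,Q(\lambda+\xi-\eta/\lambda).
\end{equation}
Taking $\lambda=u+\sqrt u$ in \eqref{Eq:average} gives
\[
W(\lambda X;D)\ge Q(u)\,\P\{\xi-\eta/\lambda\ge-\sqrt u\}=Q(u)(1-o(1)).
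\]
This proves the first assertion. Since $Q$ is monotone, it also gives $Q(v)\le K(1+|v|)^\kappa$ for some $K$ and all $v\in\R$. Taking now $\lambda=u-\sqrt u$, we get
\[
W(\lambda X;D)\le\E\,Q(\lambda+\xi)\le Q(u)+K\,\E\big[(1+\xi^2+\xi)^\kappa\,\mathbf 1_{\{\xi>\sqrt u\}}\big]=Q(u)+o(1),
\]
which proves the second assertion.
\end{proof}

Next comes the comparison inequality mentioned in the introduction. We prove it by interpolation with a smoothed maximum, as in Chatterjee's proof of the Sudakov--Fernique inequality \cite{Chatterjee}.

\begin{lemma}\label{Lem:compare}
Let $U$ and $V$ be centered Gaussian fields with continuous paths on $A$. If $\E(U(s)-U(t))^2\le\E(V(s)-V(t))^2$ for all $s,t\in A$, then $W(U;A)\le W(V;A)$.
\end{lemma}
\begin{proof}
We may take $A=\{1,\dots,n\}$ and $U,V$ independent. For $b>1$, let $F(x)=(\sum_ie^{bx_i})^{1/b}$. Its partial derivatives grow at most exponentially and satisfy
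\[
\sum_jF_{ij}=F_i,\qquad F_{ij}=(1-b)e^{b(x_i+x_j)}F^{1-2b}\le0\quad(i\ne j).
\]
The first identity comes from differentiating $\sum_jF_j=F$. Put $\Delta=\Cov V-\Cov U$, $Y^\tau=\sqrt{1-\tau}\,U+\sqrt\tau\,V$ and $x_i^\tau=Y_i^\tau-\frac12\Var Y_i^\tau$. For $0<\tau<1$, Gaussian integration by parts gives
\begin{align*}
\frac{d}{d\tau}\E F(x^\tau)&=\frac12\sum_{i,j}\Delta_{ij}\,\E F_{ij}(x^\tau)-\frac12\sum_i\Delta_{ii}\,\E F_i(x^\tau)\\
&=-\frac14\sum_{i\ne j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,\E F_{ij}(x^\tau).
\end{align*}
By hypothesis $\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}\ge0$, so $\E F(x^0)\le\E F(x^1)$. Let $b\to\infty$, using $\max_ie^{x_i}\le F(x)\le n^{1/b}\max_ie^{x_i}$.
\end{proof}

Let $B$ be the continuous centered Gaussian field on $\R^k$ with $B(0)=0$ and $\E(B(s)-B(t))^2=2\|s-t\|^\alpha$. Put $Z(t)=B(t)-\|t\|^\alpha$ and, for nonempty compact $A\subset\R^k$,
\[
\HH(A)=W(B;A)=\E\sup_Ae^Z .
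\]
This is finite, because the supremum of an almost surely bounded Gaussian field has all exponential moments \cite[Theorem 2.1.1]{AT}. Pickands' constant is defined by
\[
H_{\alpha,k}=\lim_{r\to\infty}r^{-k}\int_0^\infty e^v\,\P\Big\{\sup_{[0,r]^k}Z\ge v\Big\}\,dv
=\lim_{r\to\infty}r^{-k}\big(\HH([0,r]^k)-1\big).
\]
The usual proof that this limit exists rests on translation invariance and subadditivity; see for instance \cite{DY}. An averaged form of that argument applies to all compact sets at once.

\begin{lemma}\label{Lem:constant}
The constant $H_{\alpha,k}$ exists and lies in $(0,\infty)$. For every nonempty compact $A\subset\R^k$, we have $r^{-k}\HH(rA)\to H_{\alpha,k}|A|$ as $r\to\infty$.
\end{lemma}
\begin{proof}
Let $h=\inf\HH(J)/|J|$, the infimum being over compact $J\subset\R^k$ with $|J|>0$. Fix such a $J$. A point $t\in rA$ belongs to $x+J$ for every $x\in t-J$, so
\[
|J|\sup_{rA}e^Z\le\int_{rA-J}\ \sup_{x+J}e^Z\,dx ,
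\]
where $rA-J=\{s-t:s\in rA,\ t\in J\}$. Lemma \ref{Lem:compare}, applied in both directions, gives $\HH(x+J)=\HH(J)$. Taking expectations and using the definition of $h$, we obtain
\[
h|A|\le r^{-k}\HH(rA)\le|A-r^{-1}J|\,\frac{\HH(J)}{|J|}.
\]
Since $A$ is compact, $\limsup_{r\to\infty}|A-r^{-1}J|\le|A|$. Taking the infimum over $J$ shows that $r^{-k}\HH(rA)\to h|A|$. The case $A=[0,1]^k$ identifies $h$ with $H_{\alpha,k}$.

For positivity, note that $\E e^{Z(t)}=1$ and $\E e^{(Z(s)+Z(t))/2}=e^{-\|s-t\|^\alpha/4}$. Applying \eqref{Eq:max} to the values of $e^Z$ on $\{L,2L,\dots,nL\}^k$ gives
\[
\HH([0,nL]^k)\ge n^k\Big(1-\sum_{z\in\mathbb Z^k\setminus\{0\}}e^{-\|Lz\|^\alpha/4}\Big)\ge\frac{n^k}2
\]
for a sufficiently large fixed $L$ and all $n$. Thus $h\ge1/(2L^k)$.
\end{proof}

The geometry of $M$ enters only through the following decomposition.

\begin{lemma}\label{Lem:charts}
Let $\theta>1$. Then $D$ is a union of nonempty compact sets $D_1,\dots,D_m$, with $\Vol(D_i\cap D_j)=0$ for $i\ne j$, which admit continuous injections $\varphi_j:D_j\to\R^k$ such that
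\begin{gather}
c\,\theta^{-\alpha}\|\varphi_j(p)-\varphi_j(q)\|^\alpha\le1-C(p,q)\le c\,\theta^{\alpha}\|\varphi_j(p)-\varphi_j(q)\|^\alpha,\label{Eq:distort}\\
\theta^{-1}\Vol(K)\le|\varphi_j(K)|\le\theta\Vol(K)\label{Eq:volume}
\end{gather}
for all $p,q\in D_j$ and all compact $K\subset D_j$.
\end{lemma}
\begin{proof}
Given a point of $D$, take coordinates on $M$ centered there in which $S$ lies in $\R^k\times\{0\}$. After a linear change preserving this subspace, $g$ is Euclidean at the origin. On a small closed coordinate ball, of radius $2\delta$ say, Riemannian and Euclidean lengths then agree within a factor $\sqrt\theta$, and \eqref{Eq:volume} holds.

For $x,y$ in the ball of radius $\delta$, the distances $d_M(x,y)$ and $\|x-y\|$ also agree within a factor $\sqrt\theta$. Indeed, the segment gives the upper bound on $d_M$. For the lower bound, a curve from $x$ to $y$ either stays in the larger ball or has Euclidean length at least $2\delta\ge\|x-y\|$ inside it. By \eqref{Eq:local}, we get \eqref{Eq:distort} after decreasing $\delta$.

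Cover $D$ by finitely many open balls $O_j$ of the metric space $(D,d_M)$, such that each corresponding closed ball $O_j'$ lies in one of these neighborhoods and $\Vol(O_j'\setminus O_j)=0$. The last requirement excludes only countably many radii at each center. Take $D_j=O_j'\setminus\bigcup_{i<j}O_i$, and discard empty sets.
\end{proof}

We can now prove the main theorem. Define the set of repeated points
\[
\Drep=\{p\in D:\ C(p,q)=1\text{ for some }q\in D,\ q\ne p\}.
\]
By \eqref{Eq:local}, there is $\delta_0>0$ such that $C(p,q)<1$ whenever $0<d_M(p,q)<\delta_0$. Since $C$ is continuous, it follows that $\Drep$ is compact. It is empty under the customary assumption that $C(p,q)<1$ for $p\ne q$.

\begin{theorem}\label{Thm:main}
Let $X$ be a centered, unit-variance Gaussian field on $M$ satisfying \eqref{Eq:local}. Let $D$ be a compact $k$-dimensional smooth submanifold of $M$, $1\le k\le N$, or more generally a compact subset of positive volume of a $k$-dimensional smooth submanifold. If $\Vol(\Drep)=0$, then as $u\to\infty$,
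\begin{equation}\label{Eq:main}
\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}=\Vol(D)\,c^{k/\alpha}H_{\alpha,k}\,u^{2k/\alpha}\Psi(u)(1+o(1)).
\end{equation}
\end{theorem}
\begin{proof}
Write $H=H_{\alpha,k}$, $r=(c\lambda^2)^{1/\alpha}$ and $w_\lambda(K)=r^{-k}W(\lambda X;K)$. By Lemma \ref{Lem:Tauber} with $\kappa=2k/\alpha$, it suffices to prove that $w_\lambda(D)\to H\Vol(D)$ as $\lambda\to\infty$.

Fix $\theta>1$ and take the decomposition of Lemma \ref{Lem:charts}. Let $K\subset D_j$ be nonempty and compact. By \eqref{Eq:distort}, the increment variances of $\lambda X$ on $K$ lie between those of $B(\theta^{-1}r\varphi_j(\cdot))$ and $B(\theta r\varphi_j(\cdot))$. Lemma \ref{Lem:compare} gives
\[
\HH\big(\theta^{-1}r\varphi_j(K)\big)\le W(\lambda X;K)\le\HH\big(\theta r\varphi_j(K)\big).
\]
Hence, by Lemma \ref{Lem:constant} and \eqref{Eq:volume},
\begin{equation}\label{Eq:piece}
\theta^{-k-1}H\Vol(K)\le\liminf_{\lambda\to\infty}w_\lambda(K)\le\limsup_{\lambda\to\infty}w_\lambda(K)\le\theta^{k+1}H\Vol(K).
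\end{equation}
Since $w_\lambda(D)\le\sum_jw_\lambda(D_j)$ and $\theta>1$ is arbitrary, we conclude that
\begin{equation}\label{Eq:upper}
\limsup_{\lambda\to\infty}w_\lambda(D)\le H\Vol(D).
\end{equation}
This bound uses no assumption on $\Vol(D)$ or $\Drep$.

For the lower bound, keep only the $j$ with $\Vol(D_j)>0$. By inner regularity, there are compact sets
\[
K_j\subset D_j\setminus\Big(\Drep\cup\bigcup_{i\ne j}D_i\Big),\qquad\Vol(K_j)\ge\theta^{-1}\Vol(D_j).
\]
Put $a_j=\sup_{K_j}e^{\lambda X-\lambda^2/2}$. For $i\ne j$ we have $C<1$ on the compact set $K_i\times K_j$. On this set the field $Y(p,q)=(X(p)+X(q))/2$ therefore has variance at most $1-\varepsilon$, for some $\varepsilon>0$. Its increment variances are at most those of $X(p)+X'(q)$, where $X'$ is an independent copy of $X$. By Lemma \ref{Lem:compare},
\[
\E\sqrt{a_ia_j}\le e^{-\varepsilon\lambda^2/2}\,W(\lambda Y;K_i\times K_j)\le e^{-\varepsilon\lambda^2/2}\,W(\lambda X;K_i)\,W(\lambda X;K_j).
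\]
This tends to zero, since the last two factors grow polynomially by \eqref{Eq:piece}. Now \eqref{Eq:max} and \eqref{Eq:piece} yield
\[
\liminf_{\lambda\to\infty}w_\lambda(D)\ge\sum_j\liminf_{\lambda\to\infty}w_\lambda(K_j)\ge\theta^{-k-2}H\Vol(D).
\]
Letting $\theta\downarrow1$ completes the proof.
\end{proof}

The cases $k=N$ and $k<N$ give Theorem 3.4 and Corollary 3.5 of \cite{Cheng}, respectively, and the case $M=\R$ contains Pickands' original theorem. It remains to check that nothing was lost by assuming $\Vol(\Drep)=0$.

\begin{proposition}\label{Prop:necessary}
If the other assumptions of Theorem \ref{Thm:main} hold but $\Vol(\Drep)>0$, then \eqref{Eq:main} is false.
\end{proposition}
\begin{proof}
Choose an open ball $O$ of $(D,d_M)$ of radius less than $\delta_0/2$, with corresponding closed ball $O'$, such that $\Vol(O'\setminus O)=0$ and $K=\Drep\cap O'$ has positive volume. Every point of $K$ is perfectly correlated with a point of $D\setminus O$. Using a countable dense subset of $K$, we see that almost surely $\sup_KX\le\min(\sup_{O'}X,\sup_{D\setminus O}X)$. Hence
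\[
w_\lambda(D)\le w_\lambda(O')+w_\lambda(D\setminus O)-w_\lambda(K).
\]
No two distinct points of $K$ are perfectly correlated, so the preceding proof gives $w_\lambda(K)\to H\Vol(K)$. Applying \eqref{Eq:upper} to $O'$ and $D\setminus O$, we get $\limsup w_\lambda(D)\le H(\Vol(D)-\Vol(K))$. The first assertion of Lemma \ref{Lem:Tauber} now rules out \eqref{Eq:main}.
\end{proof}

\begin{remark}
This situation does occur under \eqref{Eq:local}. On the unit circle, let $X(t)=\xi_1\cos2t+\xi_2\sin2t$, with $\xi_1,\xi_2$ independent standard normal variables. Then $\alpha=c=2$, and $\P\{\sup X\ge u\}=e^{-u^2/2}$ for $u>0$. Since $H_{2,1}=\pi^{-1/2}$, the right side of \eqref{Eq:main} is asymptotic to $2e^{-u^2/2}$.
\end{remark}

\begin{small}
\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AC} J. M. P. Albin and H. Choi. A new proof of an old result by Pickands. \emph{Electron. Commun. Probab.} 15 (2010), 339--345.

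\bibitem{Berman} S. M. Berman. Sojourns and extremes of stationary processes. \emph{Ann. Probab.} 10 (1982), 1--46.

\bibitem{CL} H. P. Chan and T. L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34 (2006), 80--121.

\bibitem{Chatterjee} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

\bibitem{Cheng} D. Cheng. Excursion probabilities of isotropic and locally isotropic Gaussian random fields on manifolds. arXiv:1504.08047, 2015.

\bibitem{CX} D. Cheng and Y. Xiao. Excursion probability of Gaussian random fields on sphere. arXiv:1401.5498, 2014.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162 (2015), 47--70. arXiv:1301.4807.

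\bibitem{CS} M. Corradini and K. Strokorb. Stochastic ordering in multivariate extremes. arXiv:2209.02039, 2022.

\bibitem{DH} K. D\k{e}bicki and E. Hashorva. Approximation of supremum of max-stable stationary processes and Pickands constants. arXiv:1712.04243, 2017.

\bibitem{DHR} K. D\k{e}bicki, E. Hashorva and T. Rolski. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775, 2026.

\bibitem{DY} A. B. Dieker and B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20 (2014), 1600--1619.

\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem{Pickands} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.

\bibitem{Piterbarg} V. I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.

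\bibitem{Qiao} W. Qiao. Extremes of locally stationary Gaussian and chi fields on manifolds. arXiv:2005.07185, 2020.

\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24 (1996), 2172--2178.

\bibitem{Ylvisaker} D. Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.} 39 (1968), 261--262.

\end{thebibliography}
\end{small}

\end{document}
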